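# How Many Trainings Does Objective Adaptation Need? Nonnegative Weights and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When a performance measure is visible only through preferences, one can train hypotheses on weighted sums of $K$ convex element objectives and adapt the weights to the feedback. The weights are kept nonnegative so that training stays convex. In this work, we ask how many trainings this restriction costs. We assume that the true measure is an unknown nonnegative combination of the bounded element objectives, and that preferences follow the logistic model. Training is a black box returning a minimizer and its element losses, and only trained hypotheses or their convex combinations can be deployed. The worst-case cost is then exponential in $K$, and its base is exactly the golden ratio $\varphi=(1+\sqrt5)/2$. An algorithm based on random sections of the weight simplex attains the minimax regret $\tilde O(K\sqrt T)$ over $T$ rounds with $\varphi^{K+o(K)}\log^2T$ trainings. Conversely, for every $b<\varphi$ and all large $K$, any learner limited to $b^K$ trainings has worst-case regret $\Omega_b(T)$, even with strongly convex quadratic objectives and noiseless feedback. With signed weights, polynomially many trainings suffice.

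## 1 Introduction

In many learning tasks, the quantity we care about cannot be handed to an optimizer, although a user can tell which of two hypotheses works better. Ding and Zhou [2018] proposed to use such preferences to adapt the training objective. Given convex element objectives $l^1,\dots,l^K$, their learner trains a hypothesis on

$$L^{w}=\sum_{i=1}^K w_i\,l^i,\qquad w_i\ge 0, \tag{1}$$

has it compared with the previous hypothesis, and updates $w$. The sign restriction keeps $L^w$ convex. They stress that every new weight vector costs a training, and their algorithm DL$^2$M uses one per round.

It is natural to ask how few trainings are possible. We study the realizable case, in which the true loss is $L^{\theta_*}$ for an unknown nonnegative $\theta_*$, and we let the learner read the element losses of whatever it trains. This looks like an easy problem with $K$ unknowns. Indeed, if the solver accepted signed weights, known methods would give $\mathrm{poly}(K,\log T)\sqrt T$ regret with $\mathrm{poly}(K,\log T)$ trainings.

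Nonnegative weights create two challenges. One is that the trained hypotheses may reveal only a projection of $\theta_*$. The remaining candidates then form a section of a simplex, and the best hypothesis may hide behind any of its vertices. The other is that noise turns this section into the intersection of a simplex with a confidence ellipsoid. This set must be enclosed by few weight vectors, none of which may leave the simplex.

We show that the first challenge is unavoidable, and that the second does not change the exponential rate. The results concern learners that use training as a black box, deploy convex combinations of trained hypotheses, and receive logistic preferences.

- **Upper bound.** With $\varphi^{K+O(K/\log K)}\log^2(T/\delta)$ trainings, the regret is $O(K\sqrt T\log^2K\log(T/\delta))$ with probability $1-\delta$ (Theorem 1). Up to logarithms, this regret is optimal even with unlimited training. The main tool is a covering theorem for polytopes (Theorem 2).
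- **Lower bound.** For every $K\ge3$, a budget of $\varphi^{K-1}/(2K)$ trainings forces linear regret on some instance. For a budget of $b^K$ with $b<\varphi$ and large $K$, the loss per round is at least a constant independent of $K$ (Theorem 3).

The golden ratio appears because the largest number of vertices of a polytope with $K$ facets, over all dimensions, grows like the Fibonacci numbers.

## 2 Related Work

Our problem is a linear dueling bandit whose arms are reached through an optimization oracle. When the oracle accepts every direction, Dani *et al.* [2008] obtain $\tilde O(K^{3/2}\sqrt T)$ regret for linear bandits by enclosing the confidence ellipsoid in a cross-polytope. Ito *et al.* [2019] need only $\mathrm{poly}(K,\log T)$ calls in total in the stochastic setting, and Gopalan [2026] obtains $O(K\sqrt T)$ regret with one call per round. All of these methods query signed directions. Our estimator and its rare updates follow the analysis of Abbasi-Yadkori *et al.* [2011].

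The closest lower bound is due to Kakade *et al.* [2009]. They observe that a black-box oracle with restricted weights may be insufficient for adversarial bandits, by hiding one decision from an oracle whose weights lie in a circular cone. They therefore assume that an exploration basis is supplied, as does Garber [2017]. We borrow the idea of a hidden decision. In our stochastic problem over the orthant, learning is possible without such a basis, and we determine its exponential cost.

In preference elicitation, Shao *et al.* [2023] note that the $K$ single-objective optima may fail to span the attainable outcomes, and they construct a basis using signed weights. Zilberstein *et al.* [2026] compare hypothetical outcomes, which need not be attainable. Solving at the vertices of the polytope of consistent weights is an established idea for noiseless answers [Benabbou and Lust, 2019]. One can also train a portfolio for all weights in advance [Kim *et al.*, 2026], but a grid fine enough for $\sqrt T$ regret has $T^{\Theta(K)}$ points. We are not aware of earlier matching bounds for nonnegative training.

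Our covering theorem uses the behavior of random subspaces near a convex set [Gordon, 1988; Amelunxen *et al.*, 2014] and the Upper Bound Theorem [McMullen, 1970]. General polytope approximations, such as those of Barvinok [2014], enclose a body only after a dilation, which would make some weights negative.

## 3 Dueling Bandit Learning with Trained Hypotheses

In this section, we specify the model and reduce learning to a covering problem. Throughout, $K\ge3$, $T\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $\|x\|_V^2=x^\top Vx$. Let

$$\mathcal W=\{w\in\mathbb R^K: w\ge0,\ \|w\|_1\le1\}.$$

An instance consists of a compact convex hypothesis set $\mathcal H$, continuous convex objectives $\ell=(l^1,\dots,l^K):\mathcal H\to[0,1]^K$, a solver, and a vector $\theta_*\in\mathcal W$. A regularizer can be counted as one of the objectives.

The learner reaches $\mathcal H$ only through *trainings*. In a training, it submits $w\in\mathcal W$ and receives a minimizer $h^w$ of $L^w$, together with $\ell(h^w)$. The query $w=0$ is answered as a query with uniform weights. Trainings may be adaptive and randomized.

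The learner deploys $h_0,h_1,\dots,h_T$, each a convex combination of hypotheses trained so far. In round $t\ge1$ it learns whether $h_t$ is preferred to $h_{t-1}$, through a bit $y_t$ with

$$\Pr(y_t=1\mid\text{past},h_t)=\mu(\theta_*^\top x_t),\qquad x_t=\ell(h_{t-1})-\ell(h_t),\qquad \mu(s)=\frac1{1+e^{-s}}.$$

With $h_*$ a minimizer of $L^{\theta_*}$, the regret is

$$\Delta_T=\sum_{t=1}^T\mathrm{gap}(h_t),\qquad \mathrm{gap}(h)=\theta_*^\top\big(\ell(h)-\ell(h_*)\big).$$

Ding and Zhou [2018] assume that performance is linear in the normalized weight vector. Up to scale, their model on the nonnegative sphere is the special case $\mathcal H=\mathbb B$, $l^i(h)=(1-h_i)/2$, in which $h^w=w/\|w\|$.

To motivate the algorithm, suppose that differences of true losses were observed exactly. The consistent weights would form an affine section of $\mathcal W$. Train at all its vertices and compare the results. Either the section loses a dimension, or all its points agree on which trained hypothesis is best. In the second case, that hypothesis is optimal at every vertex, and hence at $\theta_*$. What matters is thus a pool of weights whose *convex hull* contains $\theta_*$.

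Under noise, we build the pool around the estimate

$$\hat\theta_t=\arg\min_{\theta\in\mathcal W}J_t(\theta),\qquad J_t(\theta)=\frac{\|\theta\|^2}{12}+\sum_{s\le t}\Big[\ln\big(1+e^{\theta^\top x_s}\big)-y_s\theta^\top x_s\Big].$$

Put $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\beta=1+3\sqrt{K\ln(1+T)+2\ln(2/\delta)}$.

The procedure Cover$(Q,\alpha,\delta')$ of Section 4 takes a polytope $Q$ containing the origin. It returns a nonempty finite subset of $Q\cap R\mathbb B$, where $R=O(\alpha^{-3/2}\sqrt{\ln K})$. The convex hull of this subset contains any fixed point of $Q\cap\mathbb B$ with probability at least $1-\delta'$.

---
**Algorithm 1** Pool based objective adaptation

1. **Input** $T$, $\delta$, $\alpha$. Train $h_0$ with uniform weights.
2. **For** $t=1,\dots,T$:
   - **If** $t=1$ or $\det V_{t-1}>2\det\bar V$, start a new epoch:
     - Set $\bar V=V_{t-1}$, $\bar\theta=\hat\theta_{t-1}$ and $Q=\beta^{-1}\bar V^{1/2}(\mathcal W-\bar\theta)$.
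     - Set $\mathcal P=\bar\theta+\beta\bar V^{-1/2}\,\mathrm{Cover}(Q,\alpha,\delta/(2T))$.
     - Train $h^w$ for every $w\in\mathcal P$.
   - Choose $w_t\in\arg\max_{w\in\mathcal P}w^\top(\ell(h_{t-1})-\ell(h^w))$.
   - Deploy $h_t=h^{w_t}$ and observe $y_t$.
---

Since $\mathcal P\subseteq\mathcal W$, every training uses nonnegative weights.

**Theorem 1.** *Let $\alpha\in[K^{-1/2},1]$ and $\delta\in(0,1)$. On every instance, Algorithm 1 performs at most $\varphi^{K+O(\alpha K)}\ln^2(T/\delta)$ trainings, and with probability at least $1-\delta$,*

$$\Delta_T=O\Big(\alpha^{-3/2}K\sqrt{T\ln K}\,\ln(T/\delta)\Big).$$

*The implied constants are absolute.*

Taking $\alpha=1/\ln K$ gives the bounds stated in Section 1.

*Proof.* Since $\|x_t\|^2\le K$, we have $\det V_T\le(\operatorname{tr}V_T/K)^K\le(1+T)^K$. There are therefore at most $1+K\log_2(1+T)$ epochs. Each $Q$ is defined by $K+1$ inequalities, so Theorem 2 bounds each pool by $O(K^2\ln(T/\delta))\,\varphi^{K+O(\alpha K)}$. As $\alpha K\ge\sqrt K$, the polynomial factors in $K$ are absorbed in the exponent. This proves the bound on trainings.

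Next we bound the estimation error. The noise $\xi_s=y_s-\mu(\theta_*^\top x_s)$ is conditionally $\frac12$-sub-Gaussian. For such noise and predictable $x_s$, Theorem 1 of Abbasi-Yadkori *et al.* [2011] states that with probability at least $1-\delta/2$, for all $t$,

$$\Big\|\sum_{s\le t}\xi_sx_s\Big\|^2_{V_t^{-1}}\le\frac14\big(\ln\det V_t+2\ln(2/\delta)\big).$$

Because $\mu'\ge1/6$ on $[-1,1]$, we have $\nabla^2J_t\succeq V_t/6$ on $\mathcal W$. Together with the optimality of $\hat\theta_t$, this gives

$$\tfrac16\|\hat\theta_t-\theta_*\|_{V_t}^2\le\big(\nabla J_t(\hat\theta_t)-\nabla J_t(\theta_*)\big)^\top(\hat\theta_t-\theta_*)\le-\nabla J_t(\theta_*)^\top(\hat\theta_t-\theta_*).$$

Here $\nabla J_t(\theta_*)=\theta_*/6-\sum_{s\le t}\xi_sx_s$. By Cauchy–Schwarz, $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta$ for all $t\le T$.

At the start of an epoch, the point $z_*=\beta^{-1}\bar V^{1/2}(\theta_*-\bar\theta)\in Q$ is determined before Cover draws its randomness. Apply Theorem 2 whenever $\|z_*\|\le1$, and take a union bound over at most $T$ epochs. With total probability at least $1-\delta$, every epoch satisfies

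$$\theta_*\in\operatorname{conv}\mathcal P,\qquad \|w-\theta_*\|_{\bar V}\le(R+1)\beta\quad\text{for all }w\in\mathcal P.$$

On this event, write $\theta_*=\sum_{w\in\mathcal P}\pi_ww$ as a convex combination. The choice of $w_t$ and the optimality of each $h^w$ give

$$w_t^\top x_t\ge\sum_w\pi_w\,w^\top\big(\ell(h_{t-1})-\ell(h^w)\big)\ge\sum_w\pi_w\,w^\top\big(\ell(h_{t-1})-\ell(h_*)\big)=\mathrm{gap}(h_{t-1}). \tag{2}$$

The eigenvalues of $\bar V^{-1/2}V_{t-1}\bar V^{-1/2}$ are at least one and have product at most two, so $V_{t-1}\preceq2\bar V$. Hence

$$\mathrm{gap}(h_t)=\mathrm{gap}(h_{t-1})-\theta_*^\top x_t\le(w_t-\theta_*)^\top x_t\le\sqrt2(R+1)\beta\,\|x_t\|_{V_{t-1}^{-1}}.$$

Also $\mathrm{gap}(h_t)\le1$, and

$$\sum_t\min\big\{1,\|x_t\|^2_{V_{t-1}^{-1}}\big\}\le2\sum_t\ln\big(1+\|x_t\|^2_{V_{t-1}^{-1}}\big)=2\ln\det V_T.$$

Cauchy–Schwarz yields $\Delta_T\le2(R+1)\beta\sqrt{KT\ln(1+T)}$. ∎

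**Remark 1** If signed weights were allowed, Cover could be replaced by the $2K$ points $\pm\sqrt K e_i$, as in [Dani *et al.*, 2008]. The same proof would give $\tilde O(K^{3/2}\sqrt T)$ regret with $O(K^2\log T)$ trainings.

**Remark 2** Exact training is not essential. If each returned hypothesis is $\eta$-optimal for its objective, Equation 2 loses an additive $\eta$, and the regret bound grows by $\eta T$.

**Remark 3** For $T\ge K^2$, the rate $K\sqrt T$ cannot be improved, by the standard hypercube argument. Take $d=\lfloor K/2\rfloor$, $\mathcal H=[0,1]^d$, $\ell(h)=(h,\mathbf 1-h)$ and $\theta_*=(s,\mathbf 1-s)/\sqrt T$ with $s\in\{0,1\}^d$, adding a zero coordinate if $K$ is odd. Flipping $s_i$ changes each logit by at most $2/\sqrt T$. Since $\mu'\le1/4$, the two transcript distributions have KL divergence at most $1/2$, and so total variation distance at most $1/2$. The expected regrets due to coordinate $i$ on the two instances thus sum to at least $\sqrt T/2$. Averaging over $s$ gives regret at least $d\sqrt T/4$, whatever the number of trainings.

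## 4 Random Section Based Weight Selection

We now construct Cover. The obvious choice is the vertex set of the intersection of $Q$ with a box or a simplex around $\mathbb B$. This adds more than $K$ facets, and so raises the base of the vertex bound.

Equations, in contrast, add no facets. We therefore cut $Q$ with as many random hyperplanes as it can tolerate, and confine what remains with a few random slabs. The right number of hyperplanes is unknown, so we try them all. Set

$$\sigma=\alpha\sqrt K+3,\qquad k=\big\lceil4\sigma(\sqrt K+3)\big\rceil+2,\qquad \rho=\frac4\alpha\sqrt{2\ln(18k)},$$

$$R=1+\frac{\rho\sqrt k+3\sqrt{K+k}}{\alpha\sqrt K},\qquad M=5(K+1)+\lceil3\ln(1/\delta')\rceil.$$

For $\alpha\in[K^{-1/2},1]$ we have $k\le67\alpha K$ and $R=O(\alpha^{-3/2}\sqrt{\ln K})$.

---
**Algorithm 2** Cover$(Q,\alpha,\delta')$

1. **For** $j=1,\dots,M$:
   - Draw independent $g_1,\dots,g_{K+k}\sim\mathcal N(0,I_K)$.
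   - For $m=0,\dots,K$, form
   $$Q_m=\{z\in Q:\ g_i^\top z=0\text{ for }i\le m,\quad |g_i^\top z|\le\rho\text{ for }m<i\le m+k\}.$$
   - Let the batch $Z_j$ consist of the origin and all vertices of $Q_0,\dots,Q_K$ of norm at most $R$.
2. **Output** $Z=Z_1\cup\dots\cup Z_M$.
---

**Theorem 2.** *Let $Q\subset\mathbb R^K$ be a polytope that contains the origin and is defined by at most $f$ inequalities. Let $\alpha\in[K^{-1/2},1]$ and $\delta'\in(0,1)$. Then $Z\subseteq Q\cap R\mathbb B$ and*

$$|Z|\le M\big(1+2(K+1)\varphi^{f+2k}\big).$$

*For every fixed $z_*\in Q\cap\mathbb B$, we have $\Pr(z_*\in\operatorname{conv}Z)\ge1-\delta'$.*

The proof uses three lemmas. The first two are consequences of classical results.

**Lemma 1.** *A polytope defined by $f$ inequalities and any number of equations has at most $2\varphi^f$ vertices. For every $f\ge3$, some polytope with $f$ facets has at least $\varphi^{f-1}/f$ vertices.*

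*Proof.* The dual form of the Upper Bound Theorem [McMullen, 1970] states that, for $2\le d<f$, the maximum number of vertices of a $d$-dimensional polytope with $f$ facets is

$$\binom{f-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{f-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$

It is attained by the polars of cyclic polytopes. Each summand is a term of the Fibonacci sum $\sum_j\binom{n-j}{j}\in[\varphi^{n-1},\varphi^n]$ for some $n\le f$. This gives the first claim, which is trivial in dimensions zero and one.

For $n=f$, the sum has at most $f$ terms, and a largest term has $1\le j<f/2$. Taking $d=2j$ gives the second claim. ∎

For a nonempty compact set $S$, let $\omega(S)=\mathbb E\max_{x\in S}g^\top x$, where $g$ is standard Gaussian. The unit ball and the unit sphere of $\mathbb R^p$ both have width in $[\sqrt{p-1},\sqrt p]$.

**Lemma 2.** *Let $U$ be a nonempty compact subset of the unit sphere of $\mathbb R^p$, and let $S$ be a nonempty compact subset of the unit ball of $\mathbb R^q$. A $p\times q$ standard Gaussian matrix $G$ satisfies, with probability at least $1-e^{-9/2}$,*

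$$\min_{u\in U}\max_{x\in S}u^\top Gx\ge\omega(S)-\omega(U)-3.$$

*Proof.* We use the comparison theorem of Gordon [1985] for centered Gaussian processes. If $\mathbb E(X_{u,x}-X_{u',x'})^2-\mathbb E(Y_{u,x}-Y_{u',x'})^2$ is nonpositive for $u=u'$ and nonnegative otherwise, then $\mathbb E\min_u\max_xX_{u,x}\le\mathbb E\min_u\max_xY_{u,x}$.

Take $X_{u,x}=g^\top x+\tilde g^\top u$ with independent standard Gaussians $g,\tilde g$, and $Y_{u,x}=u^\top Gx$. The difference above is $2(1-u^\top u')(1-x^\top x')$, which has the required signs. Thus the expected min-max is at least $\omega(S)-\omega(U)$. The min-max is a 1-Lipschitz function of $G$, so Gaussian concentration finishes the proof. ∎

**Lemma 3.** *Fix $z_*\in Q\cap\mathbb B$ and $a\in\mathbb R^K$. A single batch meets $H=\{z:a^\top(z-z_*)\ge0\}$ with probability at least $1/2$.*

*Proof.* The set $D=(Q\cap H)-z_*$ is compact, convex and contains the origin. Define

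$$r=3/\alpha,\qquad S=(D/r)\cap\mathbb B,\qquad\omega=\omega(S)\in[0,\sqrt K],\qquad m=\big\lfloor(\omega-\sigma)_+^2\big\rfloor\le K.$$

If $m\ge1$, then $\sqrt m\le\omega-\sigma$. In all cases,

$$(\omega+\sigma)^2\le(\omega-\sigma)_+^2+4\sigma\max\{\omega,\sigma\}\le m+k-1. \tag{3}$$

Let $G_i$ be the matrix with rows $g_1^\top,\dots,g_i^\top$. By Markov's inequality, each of the bounds

$$\|G_mz_*\|\le3\sqrt K,\qquad\|G_{m+k}z_*\|\le3\sqrt{K+k} \tag{4}$$

fails with probability at most $1/9$. We show that $Q_m\cap H$ is likely to be nonempty and contained in $R\mathbb B$.

*Nonemptiness.* Suppose $m\ge1$. Apply Lemma 2 to $G_m$, with $U$ the whole sphere of $\mathbb R^m$. Except with probability $e^{-9/2}$, the support function of the compact convex set $G_mS$ is at least $\omega-\sqrt m-3\ge\alpha\sqrt K$ in every unit direction. Then $G_m(rS)$ contains the centered ball of radius $3\sqrt K$, and by Equation 4 it contains $-G_mz_*$.

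Consequently, $\{z\in Q\cap H:G_mz=0\}$ is nonempty, and its least-norm point $z_1$ satisfies $\|z_1\|\le1+r\le4/\alpha$. This conclusion is immediate when $m=0$.

The point $z_1$ depends only on $G_m$. Given $G_m$ with $\|z_1\|\le 4/\alpha$, the probability that $z_1$ violates one of the $k$ slab constraints is at most $2ke^{-\rho^2\alpha^2/32}=1/9$. Otherwise, $z_1\in Q_m\cap H$.

*Boundedness.* Let $U=\{u\in S:\|u\|=1\}$. If $U$ is nonempty, apply Lemma 2 to $G_{m+k}^\top$, the set $U$ and the unit ball of $\mathbb R^{m+k}$. By Equation 3, except with probability $e^{-9/2}$,

$$\min_{u\in U}\|G_{m+k}u\|\ge\sqrt{m+k-1}-\omega-3\ge\alpha\sqrt K.$$

Take any $z\in Q_m\cap H$ and put $x=z-z_*\in D$. If $\|x\|\le r$, then $\|z\|\le1+r\le R$. Otherwise, convexity of $D$ gives $x/\|x\|\in U$, so

$$\alpha\sqrt K\|x\|\le\|G_{m+k}x\|\le\|G_{m+k}z\|+\|G_{m+k}z_*\|\le\rho\sqrt k+3\sqrt{K+k}.$$

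Again $\|z\|\le R$.

The total failure probability is at most $3/9+2e^{-9/2}<1/2$. When nothing fails, a vertex of $Q_m$ maximizing $a^\top z$ lies in $H$. It therefore has norm at most $R$ and belongs to the batch. ∎

*Proof of Theorem 2.* The inclusion holds by construction. Each $Q_m$ is defined by equations and at most $f+2k$ inequalities, so Lemma 1 gives the size bound.

For the last claim, we use a sample compression argument [Littlestone and Warmuth, 1986]. For each set $I$ of $K+1$ batch indices, let $p_I$ be the point of $\operatorname{conv}\bigcup_{j\in I}Z_j$ nearest to $z_*$, and let

$$H_I=\{z:(z_*-p_I)^\top(z-z_*)\ge0\}.$$

Suppose $z_*\notin\operatorname{conv}Z$. By Carathéodory's theorem, the point of $\operatorname{conv}Z$ nearest to $z_*$ equals $p_I$ for some $I$. Every $z\in Z$ then satisfies $(z_*-p_I)^\top(z-z_*)\le-\|z_*-p_I\|^2<0$, so all batches miss $H_I$.

For fixed $I$, the batches outside $I$ are independent of $H_I$. Lemma 3 and a union bound give

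$$\Pr(z_*\notin\operatorname{conv}Z)\le\binom M{K+1}2^{-(M-K-1)}\le6^{K+1}(2/3)^M\le\delta'.$$

Here we used $\binom Mj\le3^j(4/3)^M$, $6(2/3)^5<1$ and $3\ln(3/2)>1$. ∎

## 5 Lower Bound on the Number of Trainings

We now show that the base $\varphi$ is optimal. We make all easily found hypotheses look the same to every weight vector in a section of the simplex, and place one better hypothesis behind a random vertex of that section. Taking a product of small sections keeps its advantage independent of $K$.

**Theorem 3.**

*(a) For every $K\ge3$ there is $\varepsilon_K>0$ with the following property. For every $T$, any learner using at most $\varphi^{K-1}/(2K)$ trainings has $\mathbb E\Delta_T\ge\varepsilon_KT$ on some instance.*

*(b) For every $b\in(1,\varphi)$ there are $\varepsilon_b>0$ and $K_b$ with the following property. For every $K\ge K_b$ and every $T$, any learner using at most $b^K$ trainings has $\mathbb E\Delta_T\ge\varepsilon_bT$ on some instance.*

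*Both statements hold for randomized learners and with known, strongly convex quadratic element objectives. They remain true if the learner can obtain the exact true loss of every convex combination of its trained hypotheses.*

*Proof.* **One block.** Fix $3\le f\le K$. By Lemma 1, some full-dimensional polytope $\{x:a_i^\top x\le1,\ i\le f\}$ has $N\ge\varphi^{f-1}/f$ vertices. Since it is bounded, there are positive $\lambda_i$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ia_i=0$. The injective affine map $x\mapsto(\lambda_i(1-a_i^\top x))_{i\le f}$ identifies it with a polytope

$$P=\{z\in\mathbb R^f:z\ge0,\ Az=c\},$$

where one of the equations is a multiple of $\mathbf 1^\top z=1$. Scale $A$ and $c$ so that $c$ and every column of $A$ have $\ell_1$-norm at most $1/2$.

For a vertex $v$ of $P$ and $z\ge0$, define

$$\psi_v(z)=\sum_{i:v_i=0}z_i+\|Az-c\|_1.$$

This function is continuous and tends to infinity as $\|z\|\to\infty$. It vanishes only at $v$, because $v$ is the only point of $P$ that is zero wherever $v$ is. By compactness, there is $\gamma_0\in(0,1]$, depending only on $f$, such that

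$$\text{for each }z\ge0,\text{ at most one vertex }v\text{ has }\psi_v(z)<\gamma_0. \tag{5}$$

Set $\gamma=\gamma_0/(2f)$.

**The instances.** Let $n=\lfloor K/f\rfloor$, and split the first $nf$ coordinates of $w\in\mathbb R^K$ into blocks $w^{(1)},\dots,w^{(n)}$. Define a matrix $\Gamma$ by

$$\Gamma w=\Big(Aw^{(j)}-\frac{\mathbf 1^\top w}{n}\,c\Big)_{j\le n}.$$

Its columns have $\ell_1$-norm at most one. The convex set $X=\{\Gamma^\top y:\|y\|_\infty\le1\}$ therefore lies in $[-1,1]^K$, and $\min_{x\in X}w^\top x=-\|\Gamma w\|_1$.

For a tuple $u=(v_1,\dots,v_n)$ of vertices of $P$, let $\zeta_u\in\{0,1\}^K$ mark the zero entries of $v_j$ in each block $j$, and be zero outside the blocks. Instance $u$ is given by

$$\theta_u=\tfrac1n(v_1,\dots,v_n,0),\qquad p_u=\zeta_u-\gamma\mathbf 1,\qquad\mathcal H_u=\operatorname{conv}(X\cup\{p_u\}),$$

$$l^i(h)=\frac13\Big(1+h_i+\frac{\gamma\|h\|^2}{4K}\Big).$$

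As $\mathcal H_u\subseteq[-1,1]^K$, these objectives take values in $[0,1]$.

We have $\mathbf 1^\top\theta_u=1$ and $\Gamma\theta_u=0$. On $X$, the true loss is therefore

$$L^{\theta_u}(h)=\frac13\Big(1+\frac{\gamma\|h\|^2}{4K}\Big)\ge\frac13, \tag{6}$$

which does not depend on $u$. Since $\theta_u^\top p_u=-\gamma$, we have $L^{\theta_u}(p_u)\le\frac13-\frac\gamma4$. Thus every $h\in X$ has gap at least $\gamma/4$.

**What one training reveals.** Scaling a query does not change its minimizer, so assume $w\ge0$ and $\|w\|_1=1$. Say that $w$ *exposes* $u$ if

$$\frac1n\sum_{j\le n}\psi_{v_j}\big(nw^{(j)}\big)<2\gamma.$$

The left side equals $w^\top\zeta_u+\|\Gamma w\|_1$.

Let $h$ minimize $L^w$ over $X$, and let $x$ minimize $w^\top x$ over $X$. Put $g=3\nabla L^w(h)=w+\gamma h/(2K)$. Optimality gives $g^\top(x'-h)\ge0$ for all $x'\in X$. Using $|h^\top(p_u-x)|\le2K$, we get

$$g^\top(p_u-h)\ge g^\top(p_u-x)\ge w^\top\zeta_u+\|\Gamma w\|_1-2\gamma.$$

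If $w$ does not expose $u$, this is nonnegative, so $h$ satisfies the optimality condition on all of $\mathcal H_u$. By strong convexity it is the unique minimizer there. The training then returns a point of $X$ that does not depend on $u$.

If $w$ exposes $u$, fewer than $n/f$ blocks have $\psi_{v_j}(nw^{(j)})\ge\gamma_0$. In every other block, Equation 5 determines $v_j$ from $w$. Hence a fixed $w$ exposes a uniformly random $u$ with probability at most

$$\tau=\begin{cases}1/N,&n=1,\\ 2^nN^{-n(1-1/f)},&n\ge2,\end{cases}$$

where $2^n$ bounds the number of choices for the set of determined blocks.

**Adaptive learners.** Consider a learner with at most $q$ trainings, where $q\tau\le1/2$. Run it on the reference instance with hypothesis set $X$ and the true loss of Equation 6. This run is independent of the uniformly random $u$, so with probability at least $1/2$ none of its queries exposes $u$.

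On that event, induction over the steps shows that the run on instance $u$, with the same random bits, is identical. This also holds when exact true losses are revealed. All deployed hypotheses then lie in $X$. Consequently, some $u$ has $\mathbb E\Delta_T\ge\gamma T/8$.

For (a), take $f=K$, so that $n=1$ and $\tau\le K/\varphi^{K-1}$.

For (b), Lemma 1 shows that $b_f=(N^{1-1/f}/2)^{1/f}$ tends to $\varphi$ as $f\to\infty$. Fix $f$ with $b_f>b$. For all large $K$,

$$\tau=b_f^{-nf}\le b_f^{-(K-f)}\le b^{-K}/2.$$

The constant $\gamma$ depends only on $f$, and hence only on $b$. ∎

**Remark 4** The difficulty does not require $\theta_*$ to have zero entries. Suppose $f$ divides $K$, and replace $\theta_u$ by $(1-\gamma/4)\theta_u+(\gamma/4)\theta_{\rm av}$, where $\theta_{\rm av}$ is the average of all the $\theta_u$. Every entry is now $\Omega_f(1/K)$. Equation 6 is unchanged and the gap on $X$ is at least $\gamma/6$, so the proof still applies.

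**Remark 5** Theorem 3 is an oracle lower bound. It applies to every method that tunes nonnegative weights around an exact black-box solver, including dueling bandits, evolutionary search and Bayesian optimization. It does not apply to methods that inspect $\mathcal H$ or construct hypotheses by other means.

## 6 Conclusion and Future Work

In this work, we determined the exponential cost of nonnegative weights in realizable objective adaptation with black-box training. Up to logarithmic factors in the horizon, $\varphi^{K+o(K)}$ trainings give nearly minimax regret, while any smaller base forces linear regret in the worst case.

Algorithm 1 establishes the exponent and is not intended as a practical method for large $K$. Taking $\alpha=K^{-1/2}$ gives $\tilde O(K^{7/4}\sqrt T)$ regret with $\varphi^{K+O(\sqrt K)}\log^2T$ trainings. It remains open whether the factor $\varphi^{O(\sqrt K)}$ can be made polynomial. It would also be useful to know which concrete families of objectives, such as unconstrained least squares, escape the lower bound.
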